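# When RL Transfer Never Settles: Arbitrary Dynamics Near Realizability in a Two-Stage Reasoning Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Huang, Zhu, and Sojoudi (2026) explain transfer and forgetting in reinforcement learning (RL) through the limit of a KL-regularized flow that trains strategy selection and answer generation. Their convergence theorem assumes that the answer features represent the reward exactly. How much error can this assumption tolerate? For every small KL coefficient $\beta$, we construct a linearly separable instance with $O(\log(1/\beta))$ prompts and realizability error $O(1/\sqrt{\log(1/\beta)})$ on which the policy has no limit. Training reward reaches $1-O(\beta)$ and stays there, while success on a target prompt alternates forever between nearly zero and nearly one. More generally, the target log-odds can follow any continuous vector field that points into a ball, up to a prescribed error in velocity. The instances depend on $\beta$ and include prompts that accept every answer. We then prove a converse for orthogonal prompt features, bounded overlaps, base probabilities bounded below, and eventual execution errors $O(\beta)$. In this class, a constant time-averaged departure from the predicted transfer requires $\Omega(\log(1/\beta))$ prompts. With $o(\beta^{-2})$ prompts, it also requires realizability error $\Omega(1/\sqrt{\log(1/\beta)})$. Both orders in the construction are therefore optimal within the class.

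## 1 Introduction

Training a language model with RL on one domain can help or harm it on another. Cheng et al. (2026) account for both outcomes with a policy that chooses a reasoning strategy and then executes it. They prove that training converges and compute the limit on every target prompt. Their results on transfer and on Pass@$N$ coverage are statements about this limit.

Their proof assumes *realizability*: one linear function of the answer features reproduces the centered reward on all valid training pairs. This is much stronger than separating correct from incorrect answers. Does the theory survive if the assumption holds only approximately?

There is a reason for doubt. Each stage has its own KL penalty, so the flow is generally not a gradient flow, and updates of this kind can cycle in policy distillation (Czarnecki et al., 2019). There are also reasons to expect stability. The discrepancy from a gradient is of order $\beta$, the penalty pulls toward the initial policy, and a successful run has almost no reward left to gain.

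We show that these features do not ensure stability. When execution errors are of order $\beta$, they are nearly invisible in the training reward but still change strategy log-odds by a constant. Strategy probabilities in turn determine how strongly each answer penalty acts on the shared weights. This feedback loop can be programmed.

Write $L=\log(1/\beta)$. We make three contributions.

- For every small $\beta$, we approximately realize any inward-pointing continuous vector field on a ball as the dynamics of target log-odds, for all time after a short transient. The instance has two strategies, three answers, $O(L)$ prompts, and realizability error $O(L^{-1/2})$. Some of its prompts accept every answer (Section 3.1).
- We deduce that transfer and forgetting can alternate forever. Under exact realizability, every continuous learning curve can still be approximated over a finite window (Section 3.2).
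- We extend the transfer formula of Cheng et al. beyond realizability, in time average, to runs with orthogonal prompts, base probabilities bounded below, and eventual execution errors $O(\beta)$. For bounded overlaps and $o(\beta^{-2})$ prompts, the bounds show that neither order above can be reduced in this class (Section 4).

## 2 The Two-Stage Model and Approximate Realizability

### 2.1 Policy and optimization dynamics

We use the model of Cheng et al. without changes. A prompt $x$ has nonempty sets of valid strategies $\mathcal M(x)\subseteq[M]$ and correct answers $\mathcal A(x)\subseteq\mathcal Y$, where $\mathcal Y$ is finite. With fixed features,
$$
\pi_\theta(z|x)\propto e^{\theta_z^\top\phi(x)},\qquad \pi_w(y|x,z)\propto e^{w_y^\top\phi(x,z)}.
$$
The rewards are $R(x,z)=\pi_w(\mathcal A(x)|x,z)$ and $R(x)=\sum_{z\in\mathcal M(x)}\pi_\theta(z|x)R(x,z)$. Given training prompts $x_1,\dots,x_n$ and a base policy $\pi_0$, put
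$$
J_{\rm strategy}=\frac1n\sum_i\Big[R(x_i)-\beta\,\mathrm{KL}\big(\pi_\theta(\cdot|x_i)\,\|\,\pi_0(\cdot|x_i)\big)\Big],
$$
$$
J_{\rm ans}=\frac1n\sum_i\Big[R(x_i)-\beta\sum_{z\in\mathcal M(x_i)}\pi_\theta(z|x_i)\,\mathrm{KL}\big(\pi_w(\cdot|x_i,z)\,\|\,\pi_0(\cdot|x_i,z)\big)\Big].
$$
Training starts at the base parameters $(\theta_0,w_0)$ and follows
$$
\dot\theta=\nabla_\theta J_{\rm strategy},\qquad \dot w=\nabla_wJ_{\rm ans}. \tag{2.1}
$$
The vector field is smooth and bounded, so the solution exists for all time. A subscript $t$ denotes evaluation along it. A *valid pair* is a pair $j=(i,z)$ with $z\in\mathcal M(x_i)$.

**Assumption 1 (Orthogonal prompts).** The features $\phi(x_1),\dots,\phi(x_n)$ are nonzero and pairwise orthogonal.

### 2.2 Realizability error and the predicted transfer

Let $\operatorname{osc}$ denote the maximum minus the minimum. We define the *realizability error* $\Delta\ge0$ by
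$$
\Delta^2=\min_{(u_y)}\ \sum_{i=1}^n\ \max_{z\in\mathcal M(x_i)}\Big(\operatorname{osc}_{y}\big[\phi(x_i,z)^\top u_y-\mathbf 1_{y\in\mathcal A(x_i)}\big]\Big)^2. \tag{2.2}
$$
Errors are summed over prompts, so $\Delta<1$ already implies linear separability. Assumption 1 together with $\Delta=0$ is the realizability assumption of Cheng et al.

For a target $x'$, let $c(x')\in\mathbb R^n$ have entries $c_i(x')=\langle\phi(x'),\phi(x_i)\rangle/\|\phi(x_i)\|^2$. Define
$$
\pi^\star(z|x')\propto\pi_0(z|x')\exp\Big\{\frac1\beta\sum_i c_i(x')\mathbf 1_{z\in\mathcal M(x_i)}\Big\}. \tag{2.3}
$$
For a fixed instance, as $\beta\downarrow0$, this tends to the base policy conditioned on the strategies that maximize the sum in (2.3). When $\Delta=0$, Cheng et al. prove that (2.1) converges for each $\beta>0$ and that its limit tends to the same conditional policy (their Theorems A.1 and 4.1).

Their *answer-feature orthogonality* condition asks that the answer features of a target be orthogonal to those of all valid training pairs. All targets that we construct satisfy it.

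## 3 Arbitrary Transfer Dynamics

### 3.1 Programming the target log-odds

Let $\sigma$ be the logistic function and $\operatorname{logit}$ its inverse.

**Theorem 3.1 (Universality near realizability).** Let $F$ be a continuous vector field on the ball $\{\xi\in\mathbb R^k:\|\xi\|\le\rho\}$, with $\langle F(\xi),\xi\rangle<0$ on its boundary. Let $\varepsilon\in(0,1)$. There are $C,\beta_0>0$, depending only on $F$ and $\varepsilon$, with the following property.

For every $\beta\in(0,\beta_0)$ there are an instance satisfying Assumption 1, targets $x'_1,\dots,x'_k$, and a time unit $T\le CL^2/\beta$ such that:

1. **Size.** We have $M=2$, $|\mathcal Y|=3$, $n\le CL$, and $\Delta^2\le C/L$. All features have norm at most one, and all base probabilities are at least $1/C$. Both strategies are valid on every training prompt.
2. **Training succeeds.** For $t\ge\varepsilon T$, every valid pair has $R_t(x_i,z)\ge1-C\beta$.
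3. **Targets follow $F$.** Each $\phi(x'_\alpha)$ is the midpoint of two training features. There is a $C^1$ curve $\xi$ in the ball with $\|\xi(0)\|\le\varepsilon$ and
$$
\|\xi'(\tau)-F(\xi(\tau))\|\le\varepsilon\quad\text{for all }\tau\ge0,
$$
$$
|\operatorname{logit}R_t(x'_\alpha)-\xi_\alpha(t/T)|\le\varepsilon\quad\text{for all }t\ge\varepsilon T,\ \alpha\in[k].
$$

Appendix A contains the proof. The realizability equations hold exactly on every prompt that has a wrong answer. They fail, by $1/L$ each, only on prompts that accept all answers. Such prompts have zero reward advantage and influence training only through the KL penalty.

The basic component is a prompt with a *sensor* strategy and a *motor* strategy. The sensor's execution error is about $\beta e^{v^\top\chi+\vartheta}$, where $\chi$ is a linear function of the answer weights. The motor's error is much smaller. Strategy selection therefore gives the motor probability about $\sigma(e^{v^\top\chi+\vartheta})$. When the motor is chosen, its KL penalty pushes $\chi$ in a direction that we control. The prompt thus acts as a hidden unit of a neural network whose output is the velocity of $\chi$. The main work is to cancel the sensors' own gradients and to reach this regime from the base policy with constants independent of $\beta$.

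### 3.2 Consequences for transfer, coverage, and scaling

**Corollary 3.2 (Perpetual transfer and forgetting).** Fix $\varepsilon\in(0,1/2)$. For every small $\beta$, there is an instance satisfying Assumption 1 and part 1 of Theorem 3.1, with training reward $1-O(\beta)$ for $t\ge T$, and a target $x'$ with base success $1/2$, such that every interval of length $13T$ after time $T$ contains times $t_+,t_-$ with
$$
R_{t_+}(x')>1-\varepsilon,\qquad R_{t_-}(x')<\varepsilon .
$$

Formula (2.3) predicts success $1/2$ on this target. Instead, **the limiting policy does not exist**. On the benchmark consisting of $x'$, Pass@$N$ equals $1-(1-R_t(x'))^N$. For every $N$, it crosses its base value infinitely often.

The use of separate objectives is essential. Suppose both parameter blocks ascended the single objective obtained by adding the strategy penalty to $J_{\rm ans}$. That objective is at most one, so $\int_0^\infty\|\dot\theta\|^2dt<\infty$. The variation of $\theta$ over intervals of fixed length would then tend to zero.

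**Corollary 3.3 (Every learning curve occurs).** Let $\varepsilon\in(0,1)$ and let $g:[\varepsilon,1]\to[0,1]$ be continuous. For every small $\beta$, there are an instance satisfying Assumption 1 with $\Delta=0$ and $n=O(L)$, a target $x'$ with nonnegative overlaps, and a time $T$ such that
$$
\sup_{\tau\in[\varepsilon,1]}|R_{\tau T}(x')-g(\tau)|\le\varepsilon .
$$

Shrinking all features slows the flow, so two such instances can be given the same $T$. Their curves can nearly agree on $[\varepsilon T,T/2]$ and differ by nearly one at $T$. Cheng et al. derive local scaling laws using a single training prompt and a saturated answer policy. The corollary shows that **realizability and answer-feature orthogonality alone impose no shape on the learning curve**.

## 4 Matching Bounds for Successful Runs

We now ask whether fewer prompts or a smaller error could produce the same instability. We consider runs that, like those above, learn every valid strategy.

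**Assumption 2 (Successful training).** There are $q,K>0$ such that:

- the base probabilities of all strategies on training prompts, and of all answers on valid pairs, are at least $q$;
- for all sufficiently large $t$, every valid pair has $1-R_t(x_i,z)\le K\beta$.

The second condition concerns the trajectory. It holds when $\Delta=0$ and $\beta$ is small, because the limiting errors are then $O(e^{-1/\beta})$ (Cheng et al., Theorem A.1). We do not claim that small $\Delta$ implies it.

Write $\operatorname{avg}[g]=\limsup_{t\to\infty}t^{-1}\int_0^tg$, and define the long-run deviation
$$
\mathcal D(x')=\operatorname{avg}\Big[\big\|\pi_{\theta_t}(\cdot|x')-\pi^\star(\cdot|x')\big\|_{\rm TV}^2\Big].
$$

**Theorem 4.1 (Transfer without exact realizability).** There are $C,\beta_0>0$, depending only on $q$ and $K$, such that the following holds under Assumptions 1 and 2. For $\beta<\beta_0$ and every target $x'$,
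$$
\mathcal D(x')\le C\|c(x')\|^2\,\frac nL. \tag{4.1}
$$
If also $\Delta\le1/2$, then
$$
\mathcal D(x')\le C\|c(x')\|^2\big(\Delta^2L+n\beta^2\big). \tag{4.2}
$$

The proof is in Appendix B. Neither bound assumes convergence, and (4.1) places no condition on the answer features beyond Assumption 2.

**Corollary 4.2 (Optimal orders).** Consider instances indexed by $\beta\downarrow0$ that satisfy Assumptions 1 and 2 with fixed $q,K$. Suppose that $\|c(x')\|$ is bounded and $\mathcal D(x')$ is bounded away from zero. Then $n=\Omega(L)$. If $n=o(\beta^{-2})$, then also $\Delta=\Omega(L^{-1/2})$. The instances of Corollary 3.2 belong to this class and attain both orders.

Within this class, **the transfer formula tolerates realizability error $o(1/\sqrt{\log(1/\beta)})$, and this order cannot be improved**. Bound (4.1) also explains why our instances depend on $\beta$. For a fixed instance that satisfies Assumption 2 uniformly, the deviation vanishes as $\beta\downarrow0$.

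## 5 Related Work

**Strategy selection in RL.** Chen, Li, and Zou (2025) study a tabular two-stage policy whose execution accuracies are fixed. Cheng et al. (2026) train both stages and obtain the convergence and transfer theorems examined here. Our feedback loop requires both stages to learn. The squared-distance estimates in Appendix B adapt the energy argument of their Theorem A.1.

**Updates that are not gradients.** The closest earlier nonconvergence result is due to Czarnecki et al. (2019). They show that distillation on student trajectories need not be a gradient field, that it can cycle once rewards are added, and that a correction restores the gradient structure. Nota and Thomas (2020) find a related obstruction caused by discounting. Tang and Munos (2025) and Yao et al. (2026) explain that token-level KL losses omit the effect of a token on later penalties. That is the term missing from (2.1). The missing term and the possibility of cycling are therefore known. Our contribution is universality with the initial policy as reference, arbitrarily small $\beta$, and nearly perfect reward, together with matching bounds on the instance.

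**Simulating dynamical systems.** Smale (1976) embeds arbitrary dynamics in models of competing species. Andrade, Frongillo, and Piliouras (2021) approximate them by replicator dynamics in matrix games. Using a neural network to approximate the vector field is also classical (Funahashi and Nakamura, 1993), and we rely on the density theorem of Hornik (1991). Here the network has to be built from the reward and KL gradients of a single learner. Lemma B.1 is inspired by the perceptron boundedness theorem of Block and Levin (1970).

## 6 Conclusion and Discussion

In the two-stage model, a vanishing realizability error can replace a closed-form limit with arbitrary recurring behavior that barely affects the training reward. For successful runs, we identified the orders of the error and of the number of prompts at which a constant deviation becomes possible.

The constructions are worst-case examples with large constants, and they do not show that language models oscillate in practice. They concern exact gradients of the penalties in (2.1). We leave open sampled updates, other KL estimators, and constructions in which every prompt has a wrong answer.

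## Appendix A. Proofs for Arbitrary Transfer Dynamics

We use the following result (Hornik, 1991, Theorem 2). If $S:\mathbb R\to\mathbb R$ is continuous, bounded, and nonconstant, then finite linear combinations of the functions $S(v^\top\chi+\vartheta)$ are uniformly dense in the continuous functions on any compact subset of $\mathbb R^k$. We take $S(x)=\sigma(e^x)$.

Matrix norms are Frobenius norms, and $\mathbf e_\alpha$ denotes a standard basis vector. Constants are chosen in the order
$$
\eta,\quad G,\quad N,\quad \iota,\quad \Lambda,\quad \gamma,\quad N_1,\quad N_2,\quad \kappa,\quad \Gamma,\quad \beta_0 .
$$
None depends on $\beta$. Features are normalized at the end.

### A.1 Coordinates and the desired motion

Let $\mathcal Y=\{1,2,3\}$. Let $\mathbb H\subset\mathbb R^3$ be the plane of vectors with zero sum, and let $[\cdot]$ denote orthogonal projection onto it. Set
$$
u=\tfrac13(1,1,-2),\qquad f=(1,-1,0),\qquad \bar f=(1,0,-1).
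$$
Training prompts have orthogonal features of squared norm $\kappa$, both strategies are valid, and $\theta_0=0$.

Each valid pair is specified by a triple $(b,o,v)\in\mathbb R\times\mathbb H\times\mathbb R^k$. Its answer feature is $(\sqrt{\Gamma L}\,b,o,v)$. Write the matrix with rows $w_y^\top$ as $(B/\sqrt{\Gamma L},O,W)$, where $B\in\mathbb H$, $O:\mathbb H\to\mathbb H$, and $W:\mathbb R^k\to\mathbb H$. The answer logits are
$$
\zeta=bB+Oo+Wv .
$$
Initially $B=0$, $O=I$, and $W=0$, so the base logits are $o$.

For a valid pair, let $p$ be its strategy probability, $P=\operatorname{softmax}(\zeta)$, and $e=(1-R(x_i,z))/\beta$. The gradient of $-e-\mathrm{KL}$ with respect to $\zeta$ is
$$
g=-\nabla e-\Sigma(\zeta)(\zeta-o)\in\mathbb H,\qquad
\Sigma(\zeta)=\sum_{y<y'}P_yP_{y'}(\mathbf e_y-\mathbf e_{y'})(\mathbf e_y-\mathbf e_{y'})^\top. \tag{A.1}
$$
In the time $\tau=\beta t/n$, the answer flow is
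$$
B'=\Gamma L\sum_jp_jb_jg_j,\qquad O'=\sum_jp_jg_jo_j^\top,\qquad W'=\sum_jp_jg_jv_j^\top. \tag{A.2}
$$
Introduce coordinates $m,s,\chi$ by
$$
B=(L+m)u+\tfrac12(1+s)f,\qquad \chi=W^\top\bar f.
$$
Their initial values are $m=-L$, $s=-1$, and $\chi=0$.

With hyperbolic functions and division applied coordinatewise, define
$$
G_*(\chi)=\chi+F(\sinh\chi)/\cosh\chi\qquad\text{on }\{\|\sinh\chi\|\le\rho\},
$$
$$
\Omega=\big\{W:\ \|\sinh\chi\|\le\rho,\ \ \|W\|\le\sqrt2\max\|G_*\|+2\big\}.
$$
Our aim is to enforce
$$
\|W'+W-fG_*(\chi)^\top\|\le\eta. \tag{A.3}
$$
Since $f^\top\bar f=1$, this implies
$$
\|(\sinh\chi)'-F(\sinh\chi)\|\le\eta\sqrt{2(1+\rho^2)}. \tag{A.4}
$$
Choose $\eta\in(0,1]$ so that the right side is smaller than both $\varepsilon$ and $\min_{\|\xi\|=\rho}|\langle F(\xi),\xi\rangle|/\rho$. Under (A.3), each of the two norms defining $\Omega$ strictly decreases whenever it equals its bound. Hence $W$ cannot leave $\Omega$ while (A.3) holds.

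By Hornik's theorem, choose a finite sum
$$
G(\chi)=\sum_r\lambda_rS(v_r^\top\chi+\vartheta_r),\qquad\lambda_r\in\mathbb R^k,
$$
within $\eta/4$ of $G_*$. For each $\alpha\in[k]$, add a term with $(\lambda_r,v_r,\vartheta_r)=(0,\mathbf e_\alpha,0)$. These extra terms will supply the targets.

### A.2 The training prompts

A *unit* $\mathsf U(v,\vartheta,\mu)$ is a prompt with correct answers $\{1,2\}$ and the following two triples:
$$
\text{sensor: }\big(1,\ [(0,-\Lambda,\vartheta)]-f/2,\ -v\big),\qquad
\text{motor: }\big(1,\ [(0,0,-\Lambda)]-f/2,\ \mu\big).
$$
For every term $r$ and integer $|l|\le N^3$, include the units
$$
\mathsf U(v_r,\ \vartheta_r+l/N^2,\ \mu_{rl})\qquad\text{and}\qquad\mathsf U(-v_r,\ \vartheta_r+l/N^2,\ 0).
$$
Here $\mu_{rl}=-4\lambda_r/N$ for $1\le l\le N$, and $\mu_{rl}=0$ otherwise. The motor is strategy 1 in the first family and strategy 2 in the second.

Let $a_i$ be the log-odds of the motor in unit $i$. By orthogonality,
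$$
a_i'=2\kappa\,\sigma'(a_i)\,(e_{i,\rm sensor}-e_{i,\rm motor}-a_i),\qquad a_i(0)=0. \tag{A.5}
$$
If unit $i$ is $\mathsf U(v,\vartheta,\mu)$, write $E_i(\chi)=\exp(v^\top\chi+\vartheta)$.

Each remaining prompt uses one triple for both strategies, so that triple has total weight one in (A.2). Let $o^{(1)},o^{(2)}$ be an orthonormal basis of $\mathbb H$, and put $h(x)=2xe^x/(1+2e^x)^2$.

| Prompt | Correct answers | Triple $(b,o,v)$ | Copies |
|---|---|---|---|
| Driver | $\{3\}$ | $(-1,f/2,0)$ | $N_1$ |
| Brake | $\mathcal Y$ | $(1/L,0,0)$ | $\lceil2N_1L/h(1)\rceil$ |
| Anchor, $l=1,2$ | $\mathcal Y$ | $(0,o^{(l)},0)$ | $N_2$ each |
| Damper, $\alpha\in[k]$ | $\mathcal Y$ | $(0,0,\mathbf e_\alpha/N)$ | $3N^2$ each |

Drivers and brakes will bring $(m,s)$ near zero, and anchors will hold $O$ near $I$. Only units and dampers act on $W$.

### A.3 The units produce the desired velocity

**Lemma A.1.** There are $N$, $\iota\in(0,\varepsilon/2)$, $\Lambda$, and $\gamma_0>0$ such that the following holds for small $\beta$. If $W\in\Omega$ and $|m|,|s|,\|O-I\|\le\gamma_0$, then every unit satisfies
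$$
|e_{i,\rm sensor}-e_{i,\rm motor}-E_i(\chi)|\le\iota/2. \tag{A.6}
$$
If in addition $|a_i-E_i(\chi)|\le\iota$ for every unit, then (A.3) holds.

*Proof.* Fix $N$. We evaluate (A.1) by letting first $\beta\to0$, then $(m,s,O)\to(0,0,I)$, and then $\Lambda\to\infty$. Each limit is uniform over $W\in\Omega$ and the finitely many units.

For either strategy of a unit, $P_3=O(\beta)$ and $\|\zeta-o\|=O(L)$. The terms of $\Sigma(\zeta)(\zeta-o)$ involving answer 3 therefore vanish in the first limit. The remaining term is $P_1P_2\langle f,\zeta-o\rangle f$. Also, $e=P_3/\beta$ and $-\nabla e=e(P-\mathbf e_3)$.

At $(m,s,O)=(0,0,I)$, the sensor logits equal $(0,-\Lambda,\vartheta-L)-Wv$ up to a common shift. Thus $P\to\mathbf e_1$, while $\langle f,\zeta-o\rangle=1-f^\top Wv$ stays bounded. The motor logits equal $(0,0,-\Lambda-L)+W\mu$ up to a shift. For the motor, $\langle f,\zeta-o\rangle=1+x$ with $x=f^\top W\mu$. The limits are therefore
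$$
\text{sensor: }\ e=E_i,\ \ g=E_i\bar f;\qquad
\text{motor: }\ e=0,\ \ g=-\sigma'(x)(1+x)f. \tag{A.7}
$$

Substitute (A.7) and $a_i=E_i$ into the equation for $W'$. There are three contributions.

*Motors.* Since $x=O(1/N)$, term $r$ contributes
$$
\sum_{l=1}^NS(v_r^\top\chi+\vartheta_r+l/N^2)\Big(\frac14+O(1/N)\Big)\frac{4f\lambda_r^\top}N
=S(v_r^\top\chi+\vartheta_r)f\lambda_r^\top+O(1/N).
$$

*Sensors.* With $\varphi(x)=e^x\sigma(-e^x)$, term $r$ contributes
$$
-\bar fv_r^\top\sum_{|l|\le N^3}\Big[\varphi(v_r^\top\chi+\vartheta_r+l/N^2)-\varphi(-v_r^\top\chi+\vartheta_r+l/N^2)\Big].
$$
The function $\varphi$ and its first two derivatives are $O(e^{-|x|})$. The trapezoidal rule gives, for every $x$,
$$
\Big|\sum_{l\in\mathbb Z}\varphi(x+l/N^2)-N^2\!\int\varphi\Big|\le\frac1{8N^2}\int|\varphi''| .
$$
For bounded $x$, the terms with $|l|>N^3$ total $O(N^2e^{-N})$. The integrals cancel between the two families, so the sensor contribution is $O(N^{-2})$.

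*Dampers.* On $\mathbb H$ we have $\Sigma(0)=I/3$. The dampers contribute $-3\Sigma(W\mathbf e_\alpha/N)W\mathbf e_\alpha$ to column $\alpha$, and hence $-W+O(1/N)$ in total.

The sum is $-W+fG(\chi)^\top+O(1/N)$. Fix $N$ so that it lies within $\eta/2$ of $-W+fG_*(\chi)^\top$. Next fix $\iota$ so that changing each $a_i$ by at most $\iota$ changes the sum by at most $\eta/4$. Finally, take $\Lambda$ large, then $\gamma_0$ small, and then $\beta$ small. This gives (A.6) and makes the error from using (A.7) at most $\eta/4$. ∎

### A.4 Reaching execution errors of order $\beta$

Let $\bar a=1+\max_{i,\,W\in\Omega}E_i(\chi)$. For $\gamma\le\min\{\gamma_0,1/8\}$, define the region
$$
\mathcal U=\big\{W\in\Omega,\ \ \|O-I\|\le\gamma^2,\ \ -L\le m\le\gamma,\ \ -1\le s\le\gamma,\ \ |a_i|\le\bar a\big\}.
$$

**Lemma A.2.** One can choose $\gamma,N_1,N_2$ so that, for small $\beta$ and all $\kappa,\Gamma>0$, the following hold in $\mathcal U$.

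1. If $m\le-\gamma$, then $\gamma\Gamma LN_1e^{-m}\le m'\le5\Gamma LN_1e^{-m}$.
2. If $|s|\ge\gamma$, then $|s|'\le-\gamma\Gamma LN_1e^{-m}/40$.
3. If $m=\gamma$ and $|s|\le\gamma$, then $m'<0$.
4. If $|m|\le\gamma$ and $\|O-I\|=\gamma^2$, then $\|O-I\|'<0$.

*Proof.* We have $m'=\frac32\langle u,B'\rangle$ and $s'=\langle f,B'\rangle$. Three kinds of prompts contribute.

*Drivers.* When $O=I$, their logits are $(-s/2,s/2,L+m)$ up to a shift. The reward part of $bg$ is $\beta^{-1}P_3(P_1,P_2,-P_1-P_2)$. Its inner products with $u$ and $f$ are $D$ and $-D\tanh(s/2)$, where
$$
D=\frac{2e^{-m}\cosh(s/2)}{(1+2\beta e^{-m}\cosh(s/2))^2}\in\Big[\frac{e^{-m}}6,\ 3e^{-m}\Big].
$$
The bounds use $\beta e^{-m}\le1$ and $|s|\le1$. Allowing $\|O-I\|\le\gamma^2$ multiplies each $P_y$ by $1+O(\gamma^2)$. This changes both inner products by at most $C_0\gamma^2e^{-m}$, with $C_0$ absolute. The KL part is $O(\beta Le^{-m})$, because $P_1,P_2=O(\beta e^{-m})$.

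*Brakes.* Their logits are $(1+m/L)u+O(1/L)$. At $\zeta=xu$, we have $\langle u,g\rangle=-h(x)$ and $\langle f,g\rangle=0$. The function $h$ is nonnegative and increasing on $[0,1]$, since $(\log h)'(x)=1/x-(2e^x-1)/(2e^x+1)>0$ on $(0,1]$.

*Units.* Here $e=O(e^{-m})$ and $\|\nabla e\|\le\sqrt2\,e$. The KL gradients are bounded, because $P_yP_{y'}|\zeta_y-\zeta_{y'}|\le1$. Hence the sum of $\|g_j\|$ over units is at most $C_1e^{-m}$, with $C_1$ independent of $N_1$ and $N_2$.

Combining these estimates gives
$$
m'=\tfrac32\Gamma LN_1\Big[D-\frac{2h(1+m/L)}{h(1)}+r_1\Big],\qquad
s'=\Gamma LN_1\big[-D\tanh(s/2)+r_2\big],
$$
where $|r_1|,|r_2|\le(C_0\gamma^2+C_1/N_1+o(1))e^{-m}$ uniformly in $\mathcal U$ as $\beta\to0$. Take $\gamma$ small, then $N_1$ large, and then $\beta$ small, so that $|r_1|,|r_2|\le\gamma e^{-m}/40$.

If $m\le-4$, then $D-2\ge(1/6-2e^{-4})e^{-m}\ge\gamma e^{-m}$. If $-4\le m\le-\gamma$, then $D-2\ge(2-2e^{-\gamma}-o(1))e^{-m}\ge\gamma e^{-m}$. Together with $0\le h(1+m/L)\le h(1)$ and $D\le3e^{-m}$, these inequalities prove part 1.

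Part 2 follows from $\tanh(\gamma/2)\ge\gamma/3$ and $1/18-1/40>1/40$. In part 3, the bracket in $m'$ is at most $2e^{-\gamma/2}-2+\gamma/40<0$ up to $o(1)$.

For part 4, put $Z_l=(O-I)o^{(l)}$. The anchors contribute
$$
-N_2\sum_lZ_l^\top\Sigma(Oo^{(l)})Z_l\le-c_0N_2\|O-I\|^2
$$
to $\frac12(\|O-I\|^2)'$. Here $c_0>0$ is absolute, since their logits are bounded. When $|m|\le\gamma$, all other prompts contribute at most $C_2\|O-I\|$, with $C_2$ independent of $N_2$ and $\beta$. Take $N_2>C_2/(c_0\gamma^2)$. ∎

### A.5 Proof of Theorem 3.1

The estimates above give a constant $C_3$, independent of $\kappa,\Gamma,\beta$, such that in $\mathcal U$
$$
\|W'\|,\ \|O'\|\le C_3e^{-m},\qquad|a_i'|\le C_3\kappa e^{-m}. \tag{A.8}
$$
The brakes, whose number grows with $L$, do not enter these equations. We follow the trajectory up to a possible first exit from $\mathcal U$ and show that no exit occurs.

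*Phase 1: the answers are learned.* Until $m$ reaches $-\gamma$, part 1 of Lemma A.2 gives
$$
\tau\le\int_0^\tau e^{-m}\le\frac1{\gamma\Gamma}.
$$
By (A.8), the variables $W$, $O$, and $a_i$ move by at most $C_3(1+\kappa)/(\gamma\Gamma)$. For $\Gamma$ large, they stay strictly within their bounds.

Part 2 keeps $s$ in its range. While $s\le-\gamma$, parts 1 and 2 give $ds/dm\ge\gamma/200$. If $L>200/\gamma+1$, then $s$ enters $[-\gamma,\gamma]$ before $m$ reaches $-\gamma$. Thus $|m|,|s|\le\gamma$ at some time $\tau_1\le1/(\gamma\Gamma)$.

*Phase 2: the strategies adjust.* After $\tau_1$, Lemma A.2 preserves the bounds $|m|,|s|\le\gamma$ and $\|O-I\|\le\gamma^2$. Equations (A.5) and (A.6) preserve $|a_i|\le\bar a$. Only $W$ could cause an exit.

By (A.8), $|E_i(\chi)'|\le C_4$ with $C_4$ independent of $\kappa,\Gamma,\beta$. Whenever $|a_i-E_i|\ge\iota$, we therefore have
$$
|a_i-E_i|'\le-\kappa\sigma'(\bar a)\iota+C_4 .
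$$
For large $\kappa$, all units satisfy $|a_i-E_i|\le\iota$ from a time $\tau_2=\tau_1+O(1/\kappa)$ onward. During this phase $W$ moves by $O(1/\kappa)$. Taking first $\kappa$ and then $\Gamma$ large makes both $\tau_2$ and $\sup_{\tau\le\tau_2}\|W(\tau)\|$ as small as we wish. Since $0$ is interior to $\Omega$, no exit occurs by $\tau_2$.

*Phase 3: the prescribed motion.* After $\tau_2$, Lemma A.1 gives (A.3), which prevents $W$ from leaving $\Omega$. The trajectory therefore stays in $\mathcal U$ forever.

Set $\xi(\tau)=\sinh\chi(\tau+\tau_2)$. By (A.4), $\|\xi'-F(\xi)\|\le\varepsilon$. Our choice of $\kappa$ and $\Gamma$ can also ensure
$$
\|\xi(0)\|\le\varepsilon,\qquad\tau_2\le\varepsilon,\qquad(\max\|F\|+1)\tau_2\le\varepsilon/2.
$$

*Targets.* For each $\alpha$, take the units $\mathsf U(\mathbf e_\alpha,0,0)$ and $\mathsf U(-\mathbf e_\alpha,0,0)$ arising from the added term with $l=0$. Call their motor log-odds $a_+$ and $a_-$. Let $\phi(x'_\alpha)$ be the midpoint of their prompt features. Give the target zero answer features, $\mathcal M(x'_\alpha)=\{1\}$, and $\mathcal A(x'_\alpha)=\mathcal Y$.

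The two units label their motors oppositely, so $\operatorname{logit}R(x'_\alpha)=(a_+-a_-)/2$. For $\tau\ge\tau_2$, this is within $\iota$ of $\sinh\chi_\alpha(\tau)=\xi_\alpha(\tau-\tau_2)$. It is therefore within $\varepsilon$ of $\xi_\alpha(\tau)$.

*Remaining properties.* After $\tau_1$, every $e_j$ is bounded by a constant, which proves part 2. The base logits do not depend on $\beta$. There are $O(L)$ brakes and $O(1)$ other prompts.

In (2.2), choose the parameter that gives logits $bu$ on the triple $(b,o,v)$. It reproduces the reward up to a common shift on units, drivers, anchors, and dampers. Each brake has residual oscillation $1/L$. Thus $\Delta^2=O(1/L)$.

Finally, all squared feature norms are at most $C_5L$. Divide every feature by $\sqrt{C_5L}$ and multiply the base parameters by the same factor. This preserves the base policy, the overlaps, and $\Delta$, and it slows the policy trajectory by the factor $C_5L$. The time unit becomes $T=C_5Ln/\beta=O(L^2/\beta)$. ∎

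### A.6 Proofs of the corollaries

*Proof of Corollary 3.2.* Choose $r\ge2$ with $\sigma(r-2)>1-\varepsilon$. For $\xi\in\mathbb R^2$, put $Z=\xi-(0,r)$ and
$$
F(\xi)=(-Z_2,Z_1)+(r-\|Z\|)Z .
$$
This field points inward on a large circle about the origin. Apply Theorem 3.1 with tolerance $1/2$ and take $x'=x'_1$.

Initially $\|Z\|$ is within $1/2$ of $r$, and its derivative is always within $1/2$ of $(r-\|Z\|)\|Z\|$. It therefore remains in $[r-1,r+1]$. The angular speed of $Z$ lies in $[1/2,3/2]$, so each revolution takes time at most $4\pi<13$. During a revolution, the target log-odds both exceed $r-2$ and fall below $2-r$. ∎

*Proof of Corollary 3.3.* Choose a smooth compactly supported $\lambda:\mathbb R\to\mathbb R$ with $\lambda(0)=0$ and $|\sigma(\lambda)-g|\le\varepsilon/3$ on $[\varepsilon,1]$. Set $F(\xi)=(\lambda'(\xi_2),1)$ near the curve $\{(\lambda(\tau),\tau):0\le\tau\le1\}$. Extend $F$ continuously so that it points inward on a large circle.

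Apply Theorem 3.1 with a small tolerance $\varepsilon'\le\varepsilon$. Integration over $[0,1]$ gives
$$
|\xi_2(\tau)-\tau|\le2\varepsilon',\qquad|\xi_1(\tau)-\lambda(\tau)|\le2\varepsilon'(1+\max|\lambda''|).
$$
For small $\varepsilon'$, the curve stays where $F$ has the stated form, and the first target follows $g$ within $2\varepsilon/3$.

Now append a private coordinate of size $\delta>0$ to the answer feature of each valid training pair, with zero base weight. These features are linearly independent, so $\Delta=0$. The case $\delta=0$ is the original flow. By continuous dependence on parameters over $[0,T]$, a sufficiently small $\delta$ changes the target reward by at most $\varepsilon/3$. ∎

## Appendix B. Proofs for the Matching Bounds

For a valid pair $j=(i,z)$, write
$$
\psi_j=\phi(x_i,z),\qquad p_j=\pi_\theta(z|x_i),\qquad \epsilon_j=1-R(x_i,z),
$$
$$
r_j(y)=\mathbf 1_{y\in\mathcal A(x_i)},\qquad \ell_j(y)=\psi_j^\top(w_y-w_{0,y}).
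$$
Variances and covariances with index $j$ are taken under $\pi_w(\cdot|x_i,z)$. Differentiating $J_{\rm ans}$ gives, for any $\omega=(\omega_y)$,
$$
n\langle\omega,\dot w\rangle=\sum_jp_j\operatorname{Cov}_j\big(\psi_j^\top\omega_y,\ r_j-\beta\ell_j\big). \tag{B.1}
$$
We first bound the total scaled error $\mathcal E=\sum_jp_j\epsilon_j/\beta$, and then show that it controls the strategy logits.

### B.1 Growth of the answer weights

**Lemma B.1.** For every fixed instance and $\beta>0$, $\|w_t\|=O(\log t)$ as $t\to\infty$.

*Proof.* Constants in this proof may depend on the instance and on $\beta$. For $\nu=(j,y,y')$ with $y<y'$, define $b_\nu$ by $\langle b_\nu,w\rangle=\psi_j^\top(w_y-w_{y'})$. Expanding (B.1) over pairs of answers gives $\dot w=\sum_\nu\gamma_\nu b_\nu$, where
$$
\gamma_\nu=\frac{p_j}n\,\pi_w(y|x_i,z)\,\pi_w(y'|x_i,z)\big[r_j(y)-r_j(y')-\beta\langle b_\nu,w-w_0\rangle\big].
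$$
The product of the two answer probabilities is at most $e^{-|\langle b_\nu,w\rangle|}$. Hence $|\gamma_\nu|\le Ce^{-|\langle b_\nu,w\rangle|/2}$ and $\|w_t\|\le C(1+t)$.

Let $\mathcal F$ be the finite family of intersections of the subspaces $b_\nu^\perp$, including the whole space. Let $\Pi_X$ denote projection onto $X$. Choose $A>1$ such that
$$
\sqrt{A^2-1}\,\|\Pi_Xb_\nu\|\ge1+\|b_\nu\|\quad\text{whenever }X\in\mathcal F\text{ and }\Pi_Xb_\nu\ne0.
$$
Fix a horizon $t_1\ge2$. Put $r_X=4A^{\operatorname{codim}X}\log t_1$ and
$$
\Psi(w)=\max_{X\in\mathcal F}\big\{\|\Pi_Xw\|^2+r_X^2\big\}\ge\|w\|^2 .
$$

Let $X$ attain the maximum. Comparison with the whole space gives $\|w-\Pi_Xw\|\le r_X$. If $\Pi_Xb_\nu\ne0$, comparison with $X\cap b_\nu^\perp$ gives
$$
|\langle\Pi_Xb_\nu,w\rangle|\ge\sqrt{A^2-1}\,\|\Pi_Xb_\nu\|\,r_X .
$$
These two inequalities imply $|\langle b_\nu,w\rangle|\ge r_X\ge4\log t_1$, so $|\gamma_\nu|\le Ct_1^{-2}$.

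Consequently, for almost every $t\le t_1$,
$$
\frac d{dt}\Psi(w_t)=2\sum_\nu\gamma_\nu\langle w_t,\Pi_Xb_\nu\rangle\le\frac C{t_1}.
$$
Integration gives $\|w_{t_1}\|^2\le\Psi(w_0)+C=O(\log^2t_1)$. ∎

### B.2 Average execution error

From now on, $C$ and the meaning of "small $\beta$" depend only on $q$ and $K$.

**Lemma B.2.** Under Assumption 2 and for small $\beta$, $\operatorname{avg}[\mathcal E]\le Cn/L$. If $\Delta\le1/2$, then also $\operatorname{avg}[\mathcal E]\le81\Delta^2L+2n\beta^2$.

*Proof.* Consider times at which all $\epsilon_j\le K\beta$, and omit the index $j$. Up to an additive constant, $\ell=\log(\pi/\pi_0)$. For any nonempty set $Q$ of answers,
$$
\log\pi(Q)\le\mathbb E_\pi[\log(\pi/\pi_0)\mid Q]\le\log(\pi(Q)/q).
$$
The lower bound follows from nonnegativity of the conditional KL divergence, and the upper bound holds pointwise. Apply these bounds to the correct and the incorrect answers. When $\epsilon>0$, this gives
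$$
\epsilon(1-\epsilon)\log\frac{q(1-\epsilon)}\epsilon\le\operatorname{Cov}(\ell,r)\le\epsilon\log\frac1{q\epsilon}.
$$
Using $\epsilon\le K\beta$ and $\epsilon\log(\beta^3/\epsilon)\le\beta^3$, we obtain for small $\beta$
$$
\tfrac12L\epsilon\le\operatorname{Cov}(\ell,r)\le4L\epsilon+\beta^3. \tag{B.2}
$$
This also holds when $\epsilon=0$. Moreover, $\operatorname{Var}(\ell)\le1+\log^2(1/q)$, because $\pi/\pi_0\le1/q$ and $x\log^2x\le1$ on $(0,1]$.

Take $\omega=w-w_0$ in (B.1). Then
$$
\frac n2\frac d{dt}\|w-w_0\|^2\ge\tfrac12\beta L\mathcal E-C\beta n .
$$
By Lemma B.1, the time average of the left side tends to zero. This proves the first claim.

For the second, let $u=(u_y)$ attain (2.2), and put $\delta_j(y)=\psi_j^\top u_y-r_j(y)$. Set $\lambda=36L$, and take $\beta$ small enough that $\lambda\beta\le1$ and $K\beta\le1/2$. With $\omega=w-w_0-\lambda u$, the covariance in (B.1) equals
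$$
(1+\lambda\beta)\operatorname{Cov}(\ell,r)-\lambda\operatorname{Cov}(r+\delta,r)-\beta\operatorname{Var}(\ell)+\lambda\beta\operatorname{Cov}(\delta,\ell).
$$
By (B.2), the first term is at most $8L\epsilon+2\beta^3$. Since $\operatorname{Cov}(r+\delta,r)\ge\epsilon(1-\epsilon)(1-\operatorname{osc}\delta)\ge\epsilon/4$, the second is at most $-9L\epsilon$. The last two terms total at most
$$
\tfrac14\beta\lambda^2\operatorname{Var}(\delta)\le81\beta L^2(\operatorname{osc}\delta)^2 .
$$
Summing over valid pairs gives
$$
\frac n2\frac d{dt}\|w-w_0-\lambda u\|^2\le-\beta L\mathcal E+2n\beta^3+81\beta L^2\Delta^2 .
$$
The squared norm is nonnegative, so integration proves the second claim. ∎

### B.3 From execution errors to strategy logits

Define the centered logit errors
$$
d_{iz}=\phi(x_i)^\top(\theta_z-\theta_{0,z})-\frac1\beta\Big(\mathbf 1_{z\in\mathcal M(x_i)}-\frac{|\mathcal M(x_i)|}M\Big).
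$$
The flow conserves $\sum_z\theta_z$, so $\sum_zd_{iz}=0$.

**Lemma B.3.** Under Assumptions 1 and 2, $\operatorname{avg}\big[\sum_i\|d_i\|^2\big]\le C\operatorname{avg}[\mathcal E]$.

*Proof.* The case $M=1$ is trivial. Fix a prompt and omit its index. Let $V$ be its valid set. Put $e_z=\epsilon_{(i,z)}/\beta$ for $z\in V$ and $e_z=0$ otherwise, and write $\bar e=\mathbb E_\pi e$. Eventually $0\le e_z\le K$. After a constant rescaling of time, orthogonality gives
$$
\dot d_z=\pi_z\big(\mathbb E_\pi[d+e]-d_z-e_z\big),\qquad\pi_z\propto\pi^\star(z|x_i)\,e^{d_z}. \tag{B.3}
$$

*Step 1: an eventual uniform bound.* Put $Q(k)=k(M-k)/2$ and
$$
\Phi(d)=\max_{\emptyset\ne S\subsetneq[M]}\frac{\sum_{z\in S}d_z}{Q(|S|)} .
$$
Singletons and their complements show that $|d_z|\le(M-1)\Phi/2$.

Let $S$ be a maximizer of size $k$, and take $z\in S$ and $z'\notin S$. Comparing $S$ with $S\setminus\{z\}$ and $S\cup\{z'\}$ gives
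$$
d_z-d_{z'}\ge\big(2Q(k)-Q(k-1)-Q(k+1)\big)\Phi=\Phi .
$$
The comparison remains valid for the empty and full sets, where both the sum and $Q$ vanish. By (B.3),
$$
\frac d{dt}\sum_{z\in S}d_z=\sum_{z\in S,\,z'\notin S}\pi_z\pi_{z'}(d_{z'}+e_{z'}-d_z-e_z)\le-(\Phi-K)\,\pi(S)\,\pi(S^c).
$$
Thus $\Phi$ is bounded along the trajectory, and so all $\pi_z$ are bounded away from zero. It follows that $\Phi\le K+1$ eventually.

Since $M\le1/q$, we then have $|d_z|\le C$. Hence $\pi_z\ge1/C$ for $z\in V$, and $e^{1/\beta}\pi_z\in[1/C,C]$ for $z\notin V$.

*Step 2: valid strategies.* Below, $O(1)$ denotes a quantity bounded independently of the integration horizon. From (B.3),
$$
\frac d{dt}\|d\|^2=-2\operatorname{Var}_\pi(d)-2\operatorname{Cov}_\pi(d,e)\le-\operatorname{Var}_\pi(d)+K\bar e .
$$
Therefore $\int\operatorname{Var}_\pi(d)\le K\int\bar e+O(1)$. Put $\mu=\mathbb E_\pi d$ and $\nu=|V|^{-1}\sum_{z\in V}d_z$. By Step 1, eventually
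$$
(\mu-\nu)^2+\sum_{z\in V}(d_z-\nu)^2\le C\operatorname{Var}_\pi(d). \tag{B.4}
$$

*Step 3: invalid strategies.* Since $|V|\nu=-\sum_{z\notin V}d_z$,
$$
\frac d{dt}\Big(|V|\nu^2+\sum_{z\notin V}d_z^2\Big)=2\sum_{z\notin V}(d_z-\nu)\dot d_z
\le\sum_{z\notin V}\pi_z\big[(\mu-\nu+\bar e)^2-(d_z-\nu)^2\big].
$$
Multiply by $e^{1/\beta}$ and integrate. Steps 1 and 2 and the bound $\bar e^2\le K\bar e$ give
$$
\int\sum_{z\notin V}(d_z-\nu)^2\le C\int\bar e+O(1).
$$

Because $d$ has zero sum, $\|d\|^2\le\sum_z(d_z-\nu)^2$. Together with (B.4), this yields $\int\|d\|^2\le C\int\bar e+O(1)$. The same inequality holds in the original time. Summing over prompts and dividing by the horizon proves the lemma. ∎

### B.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Each $\theta_z-\theta_{0,z}$ lies in the span of the training features. By Assumption 1,
$$
\pi_\theta(z|x')\propto\pi^\star(z|x')\exp\Big\{\sum_ic_i(x')d_{iz}\Big\}.
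$$
Changing each logit by at most $a$ changes a softmax distribution by at most $a$ in total variation. Cauchy–Schwarz therefore bounds the squared distance to $\pi^\star(\cdot|x')$ by $\|c(x')\|^2\sum_i\|d_i\|^2$. Lemmas B.3 and B.2 give (4.1) and (4.2). ∎

*Proof of Corollary 4.2.* Bound (4.1) forces $n=\Omega(L)$. If $n\beta^2\to0$, then for each small $\beta$ either $\Delta>1/2$ or (4.2) bounds $\Delta^2L$ below by a positive constant.

The instances of Corollary 3.2 satisfy Assumption 2 with fixed constants, and $\|c(x')\|^2=1/2$. Both strategies are valid on all their training prompts and $\theta_0=0$, so $\pi^\star(\cdot|x')$ is uniform.

In the proof of that corollary, $\|Z\|\ge1$ and the angular speed lies in $[1/2,3/2]$. Hence $|\xi_1|\ge3/4$ for a fixed positive fraction of the time. At those times, after the transient, the target log-odds have magnitude at least $1/4$. Thus $\mathcal D(x')$ is bounded away from zero, while $n=O(L)$ and $\Delta=O(L^{-1/2})$. ∎
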